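# A Hard Budget Costs at Most Three Trajectories: Variance-Preserving Allocation with Unknown Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-turn evaluation of language models saves compute by stopping trajectories at random and reweighting what was observed. Independent stopping meets a budget only in expectation. A hard budget is more difficult to meet, because the cost of a trajectory becomes known only as it is paid. We determine the price of this constraint.

Suppose that each trajectory costs at most $M$ and that a history-dependent stopping policy has expected cost $C$ on a benchmark. We give a procedure with hard budget $C+3M$ whose weighted estimates are unbiased and have no more variance than those of the policy. This holds on every benchmark, for all metrics simultaneously, and without any model of the costs. An overhead of $M$ is necessary.

For independent trajectories, an $O(M)$ overhead also suffices to match every adaptive unbiased procedure that skips each prompt with constant probability. In contrast, rounding to prescribed probabilities loses a factor of order $M$, and processing small groups in sequence loses a constant factor. With $d\ge2$ constrained resources, the optimal overhead becomes $\Theta(\sqrt{CM\log d})$ when $\log d\le C/M$.

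## 1 Introduction

A jailbreak or a completed agentic task may appear only after many turns, and running every prompt to its end is often too expensive. The allocations of [1, 2] therefore stop trajectories at random and correct for this with inverse-probability weights. Their decisions are independent across prompts, so a particular run can overspend.

Feldman and Romano [3] introduced HARP to prevent this. It processes prompts in groups, reserves worst-case lengths by dependent rounding, and passes unused budget to later groups. They prove that HARP respects the budget and gives valid inference. Their results do not say how much accuracy the hard constraint costs relative to an expected budget. HARP also needs a minimal budget proportional to the number of groups. For signed estimators, its rounding step can double the variance.

There is a natural guess for the price. The spend of an independent policy fluctuates by as much as $\sqrt{CM}$, which suggests a safety margin of that order. When costs are known, dependent rounding removes the fluctuation by trading one prompt against another [4]. When costs are hidden, the rate of exchange is unknown, and the cost of a skipped prompt is never learned.

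We show that the price is nevertheless $\Theta(M)$. It does not grow with the budget or the number of prompts.

### 1.1 Our contribution

We introduce *Pareto-Ordered Resumption of Trajectories* (PORT), which runs a given stopping policy under a hard budget and has no tuning parameters.

- **No loss of variance.** With overhead $3M$, the covariance matrix of PORT's weights is dominated by that of the independent policy, on every benchmark (Theorem 1). In the experimental setting of [3], this overhead is 600 turns out of 20,000 or 40,000.
- **Comparison with adaptive procedures.** Consider any unbiased procedure whose budget holds only on average over data and coins, and which skips each prompt with probability at least $\gamma$. A suitable instance of PORT matches its mean squared error with overhead $6M/\gamma$ (Theorems 2 and 3).
- **Lower bounds.** An overhead of $M$ is necessary. Neither prescribed selection probabilities nor group-by-group execution can achieve $O(M)$ (Theorem 4).
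- **Several resources.** With two or more constraints, the square-root margin is necessary, and PORT attains its optimal order (Theorem 5).

The construction builds on Pareto sampling [5] and priority sampling [6]. The closest earlier guarantee is Szegedy's theorem [7], which compares the sum of item variances for single-step items of known unit cost. Appendix A describes what we take from these works.

## 2 Background

**Multi-turn evaluation.** There are $N$ prompts. Trajectory $i$ starts from $H_i(0)=X_i$ and has a bounded number $n_i$ of turns. Turn $t$ costs $c_{it}\ge0$, and $\sum_t c_{it}\le M$. Acquiring it reveals the history $H_i(t)$, which records its cost and whether the trajectory has ended. In [3], every turn costs one, and a trajectory ends at its event time $T_i$ or at a horizon. A *benchmark* is a list of $N$ complete trajectories.

A *procedure* sees the prompts and then acquires turns one at a time. It may randomize, interleave trajectories, and use everything it has observed. Under a *hard budget* $B$, a turn that does not fit is interrupted and the run ends.

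**Random acquisition.** A *policy* specifies reach probabilities
$$1=a_{i0}\ge a_{i1}\ge a_{i2}\ge\cdots>0,$$
where $a_{it}$ is a function of $H_i(t-1)$. Its *independent execution* continues to turn $t$ with probability $a_{it}/a_{i,t-1}$. It assigns weight $W^\circ_{it}=1/a_{it}$ to an acquired turn and zero to the others. Write $r_{it}=1/a_{it}-1$. On a fixed benchmark, these weights have mean one. The expected cost and the covariance matrix are
$$
C=\sum_{i,t}c_{it}a_{it},\qquad \Sigma_{is,jt}=\mathbf 1\{i=j\}\,r_{i,\min(s,t)}. \tag{1}
$$

We consider estimators of the form
$$
\widehat\theta(W)=\sum_i y_{i0}+\sum_{i,\,t\ge1}W_{it}\,y_{it},\qquad\text{with target}\qquad \theta=\sum_{i,\,t\ge0}y_{it}, \tag{2}
$$
where $y_{it}$ is a bounded function of $H_i(t)$ of either sign. These include the Horvitz–Thompson and sequential augmented estimators used in [2, 3] for event rates, restricted means, and miscoverage.

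**From expected to hard budgets.** A procedure *preserves* the policy on a benchmark if it outputs weights $W$, equal to zero on unacquired turns, such that
$$
\mathbb E W_{it}=1\ \text{ for all } i,t,\qquad \operatorname{Cov}(W)\preceq\Sigma. \tag{3}
$$
Every estimator (2) is then unbiased and has no more variance than under independent execution. By Cauchy–Schwarz, (3) also implies
$$
\mathbb P(\text{turn }(i,t)\text{ is acquired})\ge\mathbb P(W_{it}\ne0)\ge 1/\mathbb E W_{it}^2\ge a_{it}. \tag{4}
$$

## 3 Proposed Method and Theory

We place the policy in a one-parameter family, indexed by $u\ge0$:
$$
a_{it}(u)=\frac1{1+u\,r_{it}},\qquad C(u)=\sum_{i,t}c_{it}a_{it}(u).
$$
The original policy corresponds to $u=1$, and the policy at $u$ has covariance exactly $u\Sigma$. PORT couples all these policies and lowers $u$ until the budget is used up.

### 3.1 Clocks, keys, and the threshold

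Once $H_i(t-1)$ is known, draw an independent uniform variable $U_{it}$ on $(0,1)$. Define a *clock* and a *key* by
$$
G_{it}=\frac{1-U_{it}}{(r_{it}U_{it}-r_{i,t-1})_+}\in(0,\infty],\qquad K_{it}=\min_{s\le t}G_{is}. \tag{5}
$$
On a fixed benchmark the clocks are independent, and
$$
\mathbb P(G_{it}>u)=\frac{1+u\,r_{i,t-1}}{1+u\,r_{it}},\qquad \mathbb P(K_{it}>u)=a_{it}(u). \tag{6}
$$
For fixed $u$, acquiring the turns with keys above $u$ is therefore an independent execution of the policy $a(u)$. Its spend and weights are
$$
S(u)=\sum_{i,t}c_{it}\mathbf 1\{K_{it}>u\},\qquad W_{it}(u)=(1+u\,r_{it})\mathbf 1\{K_{it}>u\}.
$$

**Algorithm 1 (PORT).** The inputs are the prompts, a policy, and a budget $B$.

1. Draw the key of the first turn of each trajectory.
2. Execute an available turn with the largest key. If its trajectory continues, draw the key of the next turn and make that turn available.
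3. Repeat step 2. If a turn does not fit in the remaining budget, stop and let $u^*$ be its key. If all trajectories finish, let $u^*=0$.
4. Return the weights $W=W(u^*)$.

Keys are nonincreasing along a trajectory, so turns are executed in nonincreasing order of key. Hence
$$
u^*=u(B),\qquad\text{where}\quad u(b)=\min\{u\ge0:S(u)\le b\}. \tag{7}
$$
The threshold is finite under the hypotheses of each result below. The algorithm needs neither $M$ nor $C$.

### 3.2 Theoretical budget and variance guarantees

Our main result makes no distributional assumption.

**Theorem 1 (Variance preservation).** *PORT never spends more than $B$. Fix a benchmark and $z>0$ such that $B\ge C(z)+3M$. Then the weights have mean one, weights on different trajectories are uncorrelated, and*
$$\operatorname{Cov}(W)\preceq z\Sigma.$$
*In particular, PORT preserves the policy whenever $B\ge C+3M$.*

The algorithm does not depend on $z$. It thus matches the best member of the family that an oracle, knowing all the costs, could choose under an expected budget of $B-3M$. No separate budget calibration is needed.

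The proof is in Appendix B. Because the weights are affine in $u$, the matrix inequality reduces to a bound on the mean of the threshold. A concentration argument would lose $\sqrt{CM}$ in this bound. We obtain it instead from an exact identity and a leave-one-out comparison.

**Random benchmarks.** The expected budget in [2] also averages over the data, so $C$ itself fluctuates. Some condition is then needed, since a policy that acquires everything can be preserved only by paying for the most expensive benchmark.

**Theorem 2 (Budgets averaged over the data).** *Suppose that the trajectories are independent and that $a_{i1}\le1-\gamma$ for all $i$ and all prompts, where $\gamma\in(0,1)$. If $B\ge\mathbb EC+5M/\gamma$, then every estimator (2) is unbiased on every benchmark, and*
$$\mathbb E(\widehat\theta(W)-\theta)^2\le\mathbb E(\widehat\theta(W^\circ)-\theta)^2 .$$

The comparison extends to procedures that share information across trajectories and use nonlinear estimators.

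**Theorem 3 (Comparison with adaptive procedures).** *Let the trajectories be independent, let $g$ be bounded, and set $\theta=\sum_i g(H_i(n_i))$. Consider any procedure with expected total cost $\bar C$ whose estimate $\widetilde\theta$ is unbiased for $\theta$ on every benchmark. Suppose that, for some $\gamma\in(0,1)$ and all $i$,*
$$\mathbb P(\text{trajectory } i\text{ is never started}\mid X_i)\ge\gamma .$$
*Then there are a policy and increments $y$ for which PORT, with hard budget $\bar C+6M/\gamma$, is unbiased on every benchmark and satisfies*
$$\mathbb E(\widehat\theta(W)-\theta)^2\le\mathbb E(\widetilde\theta-\theta)^2 .$$

The policy and increments depend on the data distribution. The theorem therefore compares the best accuracy attainable under the two kinds of budget. Both results are proved in Appendix C.

**Predictive bounds.** Let $\widehat f_\tau$ be a finite nondecreasing family of lower predictive bounds (LPBs), starting at zero. Set $A_i(\tau)=\mathbf 1\{T_i<\widehat f_\tau(X_i)\}$, assume that the complete trajectory determines it, and write $\mu(\tau)=\mathbb EA_i(\tau)$. Following [1, 2, 3], define
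$$
\widehat\mu(\tau)=\frac1N\sum_iW_{i,n_i}A_i(\tau),\qquad \widehat\tau=\max\Big\{\tau:\max_{\tau'\le\tau}\widehat\mu(\tau')\le\alpha\Big\},
$$
with $W_{i0}=1$.

**Proposition 1 (LPB PAC bound).** *Let the trajectories be i.i.d. and use a common policy. Put $L=\log(1/\delta)$. Suppose that $z>0$ satisfies*
$$\mathbb EC(z)+\sqrt{2ML\,\mathbb EC(z)}+\tfrac23ML\le B,$$
*and let $v=\max_\tau\mathbb E[A_i(\tau)/a_{i,n_i}(z)]$. With probability at least $1-2\delta$,*
$$
\mu(\widehat\tau)\le\alpha+\frac L{3N}+\sqrt{\frac{L^2}{9N^2}+\frac{2(v-\alpha^2)_+L}N}.
$$

This is the correction obtained for independent acquisition in [2]. Unlike the variance results, it uses the ordinary square-root budget margin.

## 4 Lower Bounds and Several Resources

Theorem 1 is optimal up to the constant three. PORT differs from dependent rounding by using random weights, and from HARP by returning to paused trajectories. The next theorem explains both choices. Call a trajectory *open* if it has been started and has been neither finished nor permanently abandoned.

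**Theorem 4 (Lower bounds).** *Let every turn cost one.*

*(a) For all integers $k,M\ge1$, there are a policy and a benchmark with $C=kM$ on which preservation requires $B\ge C+M$.*

*(b) Let $M\ge2$, $N\ge k^2M^2$, and $a_{it}=k/N$ for $t\ge1$. Suppose that a procedure outputs a set of completed trajectories. If this set contains each $i$ with probability exactly $k/N$ on every benchmark with $C\le k+1$, then $B\ge kM$.*

*(c) Let $M$ be even, let $N$ be divisible by four, and put $C_0=NM/4$. There is a policy with the following property. A procedure that keeps at most $m$ trajectories open, and preserves the policy on every benchmark with $C\le C_0$, needs $B\ge(5/4-o(1))C_0$ as $M\to\infty$ and $m/N\to0$.*

In the settings of (b) and (c), PORT preserves the policy with budgets $k+1+3M$ and $C_0+3M$. The proofs are in Appendix D.

Now suppose that turns consume $d$ resources, such as attacker, target, and judge tokens. Each trajectory uses at most $M$ of each resource, and each resource has hard budget $B$. PORT stops when any budget runs out.

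**Theorem 5 (Several resources).** *(a) If the policy's expected use of every resource is at most $C$, then PORT preserves the policy whenever*
$$B\ge C+6\sqrt{CM\log(2d)}+18M\log(2d).$$

*(b) Let $d\ge2$, let $k\ge\log d$ be an integer, and put $C=3kM/4$. There is a policy for which preservation on all benchmarks with expected use at most $C$ requires $B\ge C+c\sqrt{CM\log d}$. Here $c>0$ is an absolute constant.*

The proof is in Appendix E.

## 5 Discussion

For one resource and in terms of variance, a hard budget with unknown costs is as good as an expected budget up to a constant number of trajectories. A policy can thus be designed under the simpler expected constraint and then passed to PORT.

The best constant in Theorem 1 lies between one and three, and we do not determine it. PORT must store paused conversations, which is easy for transcripts but may be expensive for stateful environments. Under the hypothesis of Theorem 2, pausing can be avoided (Appendix C.1). Our analysis assumes serial execution, and we report no experiments. Theorem 3 does not address how to learn the matching policy.

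## References

[1] H. Davidov, S. Feldman, G. Freidkin, and Y. Romano. Calibrated predictive lower bounds on time-to-unsafe-sampling in LLMs. *AISTATS*, 2026.

[2] S. Feldman and Y. Romano. Spend where it counts: Dynamic budget allocation for multi-turn LLM evaluation. arXiv:2605.06605, 2026.

[3] S. Feldman and Y. Romano. Dynamic budget allocation for LLM evaluation under hard resource constraints. arXiv:2610.07362, 2026.

[4] J. Byrka, T. Pensyl, B. Rybicki, A. Srinivasan, and K. Trinh. An improved approximation for $k$-median and positive correlation in budgeted optimization. *ACM Transactions on Algorithms*, 13(2), 2017.

[5] B. Rosén. On sampling with probability proportional to size. *Journal of Statistical Planning and Inference*, 62:159–191, 1997.

[6] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *Journal of the ACM*, 54(6), 2007.

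[7] M. Szegedy. The DLT priority sampling is essentially optimal. *STOC*, 150–158, 2006.

[8] M. Daliri, J. Freire, C. Musco, A. Santos, and H. Zhang. Simple analysis of priority sampling. arXiv:2308.05907, 2023.

[9] D. Ting. Adaptive threshold sampling. arXiv:1708.04970.

[10] V. P. Godambe and V. M. Joshi. Admissibility and Bayes estimation in sampling finite populations. I. *Annals of Mathematical Statistics*, 36, 1965.

[11] P. K. Pathak. Unbiased estimation in fixed cost sequential sampling schemes. *Annals of Statistics*, 4, 1976.

[12] P. W. Glynn and P. Heidelberger. Bias properties of budget constrained simulations. *Operations Research*, 38, 1990.

[13] E. Skalnes and M. Oberst. Fixed-size active statistical inference. arXiv:2610.27389, 2026.

[14] R. M. Lotan, S. Feldman, and Y. Romano. How efficient is your agent? Online predictive bounds under budget constraints. arXiv:2611.11279, 2026.

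[15] H. Buhrman and R. de Wolf. Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288, 2002.

## A Additional Related Work

For one-turn trajectories of unit cost, PORT selects Rosén's Pareto sample [5]. Evaluating the weights at the first excluded key is the idea of priority sampling [6]. Ting [9] develops it for general adaptive thresholds, including memory budgets with items of variable size. Lemma 1 applies their substitution argument to the clocks (5).

Szegedy [7] proved that priority sampling with one extra item matches the optimal total variance of independent sampling. This comparison concerns the trace. It cannot hold in the matrix order, because priority sampling can give positive variance to an item that independent sampling always takes. Daliri et al. [8] gave a short proof of a weaker trace bound by using unbiasedness to control the threshold. Lemma 2 starts from that idea. For our weights, the resulting identity contains a random factor correlated with the threshold, and the new step is to remove this factor at an additive cost.

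Unbiased estimation from equally likely draws with random costs is studied in [11, 12]. Fixed-size designs for active inference are studied in [13]. An online form of budgeted time-to-event calibration is developed in [14], whose main theorems concern coverage and budget validity. Lemma 5 is a sequential version of the Godambe–Joshi bound [10]. Theorem 4(b) uses the standard polynomial representation of query algorithms [15].

## B Complete Budget and Variance Proofs

Fix a benchmark. Call a turn *forced* if $a_{it}=1$, and let $F$ be the total cost of the forced turns. Then $F\le C(z)$ for all $z$. By (6), the keys of unforced turns are finite and atomless. Almost surely, no two trajectories share a finite key.

We use two variants of the threshold (7). The threshold $u_{-i}(b)$ is computed with trajectory $i$ deleted. The threshold $u_{it}(b)$ is computed with $G_{i1},\dots,G_{it}$ replaced by $\infty$. Since one trajectory costs at most $M$,
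$$
u(b+M)\le u_{-i}(b)\le u(b),\qquad u_{it}(b+M)\le u_{-i}(b). \tag{8}
$$

### B.1 Moments of the weights

**Lemma 1 (Substitution).** *Write $W=W(u(b))$. If $b\ge F+M$, then $\mathbb EW_{it}=1$ and*
$$\mathbb E[W_{is}W_{it}]=1+r_{is}\,\mathbb Eu_{it}(b)\qquad(s\le t).$$
*If $b\ge F+2M$, then also $\mathbb E[W_{it}W_{js}]=1$ for $i\ne j$.*

*Proof.* For large $u$, the spend with the modified clocks is at most $F+M$. Thus $u_{it}(b)$ is finite. The modified spend agrees with $S$ on $[0,K_{it})$. Hence $u(b)<K_{it}$ if and only if $u_{it}(b)<K_{it}$, and the two thresholds coincide on this event.

The variable $u_{it}(b)$ is independent of $K_{it}$. By (6), every measurable $\phi\ge0$ satisfies
$$
\mathbb E[W_{it}\,\phi(u(b))]
=\mathbb E\big[\mathbf 1\{K_{it}>u_{it}(b)\}\,(1+r_{it}u_{it}(b))\,\phi(u_{it}(b))\big]
=\mathbb E\phi(u_{it}(b)).
$$
Taking $\phi=1$ gives the mean. Since $K_{is}\ge K_{it}$, we have $W_{is}W_{it}=W_{it}(1+r_{is}u(b))$, which gives the second moment.

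For $i\neq j$, replace the clocks of both prefixes by $\infty$. The resulting threshold $u'$ is finite and independent of the two independent keys $K_{it}$ and $K_{js}$. As above, $W_{it}W_{js}=W_{it}(u')W_{js}(u')$. Its mean given $u'$ is one. ∎

### B.2 The mean of the threshold

**Lemma 2 (Threshold bound).** *If $z>0$, then $\mathbb E\,u(C(z)+2M)\le z$.*

*Proof.* Multiplying every $r_{it}$ by $z$ divides all clocks and thresholds by $z$. We may therefore take $z=1$.

Put $b=C+M$ and $\bar u=u(b)$. If the whole benchmark costs at most $b$, then $u(b+M)=0$ and we are done. Otherwise $0<\bar u<\infty$, and some unforced turn has positive cost.

Define
$$
Q(u)=\sum_{K_{it}>u}c_{it}(1-a_{it}),\qquad D(u)=\sum_{K_{it}\le u}c_{it}a_{it}.
$$
Since $a_{it}(1+u\,r_{it})=a_{it}+u(1-a_{it})$, we have
$$
S(u)-C=Q(u)-D(u),\qquad \sum_{i,t}c_{it}a_{it}W_{it}(u)-C=uQ(u)-D(u). \tag{9}
$$
Lemma 1 and the second identity give $\mathbb E[\bar uQ(\bar u)]=\mathbb ED(\bar u)<\infty$.

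The jump of $S$ at $\bar u$ comes from a single trajectory, so $S(\bar u)>b-M=C$. The first identity then gives $Q(\bar u)\ge D(\bar u)$. Consequently,
$$\mathbb E[(\bar u-1)D(\bar u)]\le0 .$$
The function $D$ is nondecreasing, so $(\bar u-1)D(\bar u)\ge(\bar u-1)D(1)$ whichever side of one $\bar u$ lies on.

Write $D(1)=\sum_iD_i$, where $D_i\ge0$ is the contribution of trajectory $i$. It is independent of $u_{-i}(b)$. Applying (8) twice yields
$$
0\ \ge\ \sum_i\mathbb E[(\bar u-1)D_i]\ \ge\ \sum_i\big(\mathbb Eu_{-i}(b)-1\big)\,\mathbb ED_i\ \ge\ \big(\mathbb Eu(b+M)-1\big)\sum_i\mathbb ED_i .
$$
The last sum equals $\sum_{i,t}c_{it}a_{it}(1-a_{it})>0$. Hence $\mathbb Eu(C+2M)\le1$. ∎

### B.3 Covariance within a trajectory

Let $W_i$ be the vector of PORT's weights on trajectory $i$, and let $\Sigma_i$ be the corresponding block of $\Sigma$.

**Lemma 3 (Block comparison).** *If $B\ge F+M$ and $\mathbb Eu_{-i}(B-M)\le z<\infty$, then $\operatorname{Cov}(W_i)\preceq z\Sigma_i$.*

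*Proof.* Put $e_t=z-\mathbb Eu_{it}(B)$ for $t\le n_i$, and $e_{n_i+1}=0$. By (8), $e_t\ge0$. Making more clocks infinite can only raise the threshold, so $e_t$ is nonincreasing. By Lemma 1, the $(s,t)$ entry of $z\Sigma_i-\operatorname{Cov}(W_i)$ is
$$
r_{i,\min(s,t)}\,e_{\max(s,t)}
=\sum_{1\le j\le l\le n_i}(r_{ij}-r_{i,j-1})(e_l-e_{l+1})\,\mathbf 1\{j\le s\le l\}\,\mathbf 1\{j\le t\le l\}.
$$
This is a nonnegative combination of positive semidefinite matrices of rank one. ∎

*Proof of Theorem 1.* The budget holds by construction. Since $B\ge F+3M$, Lemma 1 gives the means and the zero correlations. By (8) and Lemma 2,
$$\mathbb Eu_{-i}(B-M)\le\mathbb Eu(B-M)\le\mathbb Eu(C(z)+2M)\le z.$$
Lemma 3 now applies to every block. ∎

## C Random Benchmarks

### C.1 Averaging the budget over the data

Define $z(b)=\min\{z\ge0:C(z)\le b\}$, which is a function of the benchmark.

**Lemma 4.** *Suppose that the trajectories are independent and $a_{i1}\le1-\gamma$. If $\sigma:=b-\mathbb EC\ge2M/\gamma$, then $\mathbb Ez(b)\le1$.*

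*Proof.* Write $z=z(b)$. Set $C_2=\sum c_{it}a_{it}^2\le(1-\gamma)C$ and $\Lambda=\max\{b-C_2,\gamma b\}$. We first show that
$$z-1\le(C-b)/\Lambda. \tag{10}$$
If $z=0$, this follows from $b-C\le\Lambda$. Otherwise $C(z)=b$, and we distinguish two cases.

Suppose that $\Lambda=b-C_2$. Convexity gives $1/(a+(1-a)z)\le a+(1-a)/z$. Hence $b\le C_2+(C-C_2)/z$, which rearranges to (10).

In the remaining case $C_2>(1-\gamma)b$, so $C>b$ and $z>1$. Then
$$C-b=(z-1)\sum c_{it}(1-a_{it})a_{it}(z)\ge(z-1)\gamma b,$$
which is again (10).

Both $C$ and $C_2$ are sums of independent terms in $[0,M]$, and both have mean at most $b$. Their variances are thus at most $Mb$. Put $\Lambda_0=b-\mathbb EC_2\ge\gamma b$. Since
$$|1/\Lambda-1/\Lambda_0|\le\frac{|C_2-\mathbb EC_2|}{\gamma b\Lambda_0},$$
Cauchy–Schwarz gives $\operatorname{Cov}(C,1/\Lambda)\le M/(\gamma\Lambda_0)$.

Next, $\Lambda\le b-C_2+(C-b)_+$. The inequality $(x-\sigma)_+\le x^2/(4\sigma)$ gives $\mathbb E(C-b)_+\le Mb/(4\sigma)\le\gamma b$. Therefore $\mathbb E\Lambda\le2\Lambda_0$. By (10) and Jensen's inequality,
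$$
\mathbb Ez-1\le\operatorname{Cov}(C,1/\Lambda)-\sigma\,\mathbb E[1/\Lambda]\le\frac{M}{\gamma\Lambda_0}-\frac{\sigma}{2\Lambda_0}\le0. \qquad ∎
$$

*Proof of Theorem 2.* No turn is forced, so Lemma 1 applies on every benchmark. Put $b=B-3M\ge\mathbb EC+2M/\gamma$. Let $z_{-i}\le z(b)$ be the value of $z(b)$ with trajectory $i$ deleted.

Given the benchmark, Lemma 2 applied to the other trajectories bounds the mean of $u_{-i}(B-M)$ by $z_{-i}$. If $z_{-i}=0$, this threshold is itself zero. By Lemmas 1 and 3, the conditional variance of $\widehat\theta(W)$ is at most
$$\sum_iz_{-i}\;y_i^\top\Sigma_iy_i,\qquad y_i=(y_{it})_{t\ge1}.$$
The two factors in each term are independent, and $\mathbb Ez_{-i}\le1$ by Lemma 4. Taking expectations proves the theorem. ∎

**Avoiding pauses.** Regard one whole run of the policy on a started prompt, continuation coins included, as a single turn of random cost. Give it reach probability $a_{i1}$, and let its value be the weighted sum of increments for that run, with weights $a_{i1}/a_{it}$. The proof above applies to these one-turn trajectories. The additional error from the continuation coins is orthogonal to the selection error and is the same under both executions. Thus Theorem 2 also holds for a version that never pauses.

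### C.2 A lower bound for adaptive procedures

Take the setting of Theorem 3. Let $m_{it}=\mathbb E[g(H_i(n_i))\mid H_i(t)]$, choosing a bounded version that equals $g$ on finished histories. Set $y_{i0}=m_{i0}$ and $y_{it}=m_{it}-m_{i,t-1}$. Let $R_{it}$ indicate that the given procedure acquires turn $(i,t)$. Both $y_{it}$ and $R_{it}$ are zero for $t>n_i$.

Let $\mathcal G_{it}$ be generated by the procedure's coins, all other trajectories, and $H_i(t-1)$. The decision to acquire a turn precedes its outcome, so $R_{it}$ is $\mathcal G_{it}$-measurable. By independence,
$$p_{it}=\mathbb P(R_{it}=1\mid\text{trajectory }i)$$
is a function of $H_i(t-1)$. It is nonincreasing in $t$, and $\bar C=\mathbb E\sum c_{it}p_{it}$.

**Lemma 5 (Sequential Godambe–Joshi bound).** *If $a$ is a policy bounded away from zero with $a_{it}\ge p_{it}$ almost surely, then*
$$\mathbb E(\widetilde\theta-\theta)^2\ge\sum_{i,\,t\ge1}\mathbb E[r_{it}y_{it}^2]=\mathbb E(\widehat\theta(W^\circ)-\theta)^2 .$$

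*Proof.* The equality follows from (1), because the $y_{it}$ are martingale increments and the $r_{it}$ are predictable.

For the inequality, we may assume $\mathbb E\widetilde\theta^2<\infty$. Define
$$
\phi_{it}=\frac{y_{it}}{a_{it}},\qquad Z=\sum_{i,\,t\ge1}R_{it}\phi_{it},\qquad \theta_0=\sum_iy_{i0},\qquad J=\sum_{i,\,t\ge1}\mathbb E\frac{y_{it}^2}{a_{it}} .
$$
Note that $\mathbb E[\phi_{it}\mid\mathcal G_{it}]=0$.

Consider the event that two distinct turns $(j,s)$ and $(i,t)$ are both acquired, in this order. Its indicator times $\phi_{js}$ is $\mathcal G_{it}$-measurable. All cross terms of $\mathbb EZ^2$ therefore vanish, and
$$\mathbb EZ^2=\sum\mathbb E[p_{it}\phi_{it}^2]\le J.$$

If turn $(i,t)$ is not acquired, the output does not depend on that turn or its successors. Hence $(1-R_{it})(\widetilde\theta-\theta_0)$ is $\mathcal G_{it}$-measurable. Together with unbiasedness on every benchmark, this gives
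$$
\mathbb E[(\widetilde\theta-\theta_0)R_{it}\phi_{it}]=\mathbb E[(\widetilde\theta-\theta_0)\phi_{it}]=\mathbb E[(\theta-\theta_0)\phi_{it}]=\mathbb E[y_{it}^2/a_{it}].
$$
Thus $\mathbb E[(\widetilde\theta-\theta_0)Z]=J$, and Cauchy–Schwarz yields $\mathbb E(\widetilde\theta-\theta_0)^2\ge J$. Using unbiasedness once more,
$$
\mathbb E(\widetilde\theta-\theta)^2=\mathbb E(\widetilde\theta-\theta_0)^2-\mathbb E(\theta-\theta_0)^2\ge J-\sum_{i,\,t\ge1}\mathbb Ey_{it}^2 .
$$
The right side equals $\sum\mathbb E[r_{it}y_{it}^2]$. ∎

*Proof of Theorem 3.* Take $a_{it}=\min\{1-\gamma,\max\{p_{it},1/N\}\}$. Then $p_{it}\le a_{it}\le p_{it}+1/N$ almost surely, so $\mathbb EC\le\bar C+M$. Since $\bar C+6M/\gamma\ge\mathbb EC+5M/\gamma$, Theorem 2 and Lemma 5 give the result. ∎

### C.3 Concentration and selection for LPBs

Fix the benchmark, and let $\mathcal F_u$ be generated by the events $\{G_{it}\le u'\}$ for $u'\le u$. By (6), $W(u)$ is a nonnegative right-continuous martingale in $u$, bounded on compact intervals. Every $u(b)$ is a stopping time. Optional stopping and Jensen's inequality give, for every convex $\Phi$,
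$$\mathbb E\,\Phi(W(u^*\wedge z))\le\mathbb E\,\Phi(W(z)). \tag{11}$$

*Proof of Proposition 1.* Averaging over the data, $S(z)$ is a sum of independent terms in $[0,M]$, with variance at most $M\,\mathbb EC(z)$. Bernstein's inequality gives $\mathbb P(u^*>z)=\mathbb P(S(z)>B)\le\delta$.

Write the claimed bound as $\alpha+\Delta$. Let $\tau^\dagger$ be the first candidate with $\mu:=\mu(\tau^\dagger)>\alpha+\Delta$. If there is none, the claim is immediate. Otherwise, failure implies $\widehat\mu(\tau^\dagger)\le\alpha$.

The variables $\mu-W_{i,n_i}(z)A_i(\tau^\dagger)$ are independent, centered, and at most one. Their variances are at most $(v-\alpha^2)_+$. By (11), Bernstein's exponential-moment bound for their sum remains valid when $z$ is replaced by $u^*\wedge z$. Hence
$$
\mathbb P\big(\widehat\mu(\tau^\dagger)\le\alpha,\ u^*\le z\big)\le\exp\Big\{-\frac{N\Delta^2}{2((v-\alpha^2)_++\Delta/3)}\Big\}=\delta. \qquad ∎
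$$

## D Proof of Theorem 4

In each construction, all prompts are identical.

**(a)** Take $N>k$ trajectories of length $M$, and let $a_{it}=p=k/N$. If $B<(k+1)M$, at most $k$ trajectories finish. Let $w_i$ be the weight of the last turn of trajectory $i$.

By (4), preservation gives $\mathbb P(w_i\ne0)\ge p$. These probabilities sum to at most $k$, so equality holds for every $i$. Exactly $k$ weights are then nonzero almost surely, and equality in Cauchy–Schwarz makes each of them $1/p$.

The matrix $(1/p-1)I-\operatorname{Cov}(w)$ is therefore positive semidefinite with zero diagonal, so it vanishes. But $\sum_iw_i=N$ is constant, so $\operatorname{Cov}(w)$ is singular. This is a contradiction.

**(b)** Let each trajectory have length $1$ or $M$, according to a bit $x_i$. Suppose that $B<kM$. The procedure then touches at most $kM$ trajectories. The expected size $f(x)$ of its output is thus a multilinear polynomial of degree at most $kM$.

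If at most $kM$ trajectories are long, then $C\le k+k^2M^2/N\le k+1$, and so $f(x)=k$. By Möbius inversion, these values determine all coefficients of degree at most $kM$. Hence $f\equiv k$. When all trajectories are long, however, fewer than $k$ can be completed.

**(c)** Write $M=2\ell+4$, so that $C_0=N(1+\ell/2)$. Put $n=3N/4$ and $B=C_0+s$. The policy always takes the first turn, whose response marks the trajectory as *urgent* or *ordinary*. Later turns have reach probability $1$ if it is urgent and $1/2$ if it is ordinary.

The base benchmark consists of $N$ ordinary trajectories of length $\ell+1$, and has expected cost $C_0$. By (4), the procedure starts all of them almost surely. Fix a transcript of positive probability, up to the decision to start the $(n+1)$st trajectory. Let $R$ be the number of turns acquired so far, excluding first turns.

We build a second benchmark consistent with this transcript. Each started but unfinished trajectory ends one turn after its acquired prefix. The started trajectories then have expected cost
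$$C'\le\min\{n+(R+n)/2,\ 3C_0/4\}.$$
The other $N/4$ trajectories are urgent and have total length $\lfloor C_0-C'\rfloor$. This is feasible, since that number lies between $N/4$ and $NM/4$.

The second benchmark has expected cost at most $C_0$, and the transcript still has positive probability. By (4), all urgent turns are acquired almost surely. Therefore $n+R+C_0-C'-1\le B$, which gives $R\le2s+n+2$.

On the base benchmark, the procedure thus completes at most $(2s+n+2)/\ell+m+N/4$ trajectories almost surely. By (4), it completes at least $N/2$ on average. It follows that
$$2s\ge\ell(N/4-m)-n-2,$$
that is, $s\ge(1/4-o(1))C_0$. ∎

## E Proof of Theorem 5

### E.1 Upper bound

Lemmas 1 and 3 and the inequalities (8) remain valid when $S(u)\le b$ is read coordinatewise. The threshold is now the maximum of the $d$ single-resource thresholds.

We may assume $C>0$. Put $x=8\log(2d)$, and let $\sigma>0$ solve $\sigma^2=xM(C+\sigma)$. Then $M\le\sigma\le\sqrt{xMC}+xM$, so $b:=C+2\sigma\le B-M$. Let $u_j$ be the threshold of resource $j$ at budget $b$. It suffices to prove $\mathbb E\max_ju_j\le1$.

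**The thresholds are usually below one.** Let $\rho=C/(C+\sigma)$, so that $1-\rho=xM/\sigma$. Since $a_{it}(\rho)\le a_{it}/\rho$, the expected use of each resource at $\rho$ is at most $C+\sigma$. Bernstein's inequality gives
$$\mathbb P(u_j>\rho)\le e^{-3x/8}. \tag{12}$$

**Their excess above one is small.** Fix a resource $j$, with expected use $C_j\le C$, and use the notation of (9) for it. Let $Y(u)=uQ(u)-D(u)$. By (9) and Appendix C.3, this is a martingale bounded below.

On $\{u_j>1\}$, we have $Y(1)=S(1)-C_j>\sigma$ and $S(u_j)>b-M\ge C_j+\sigma$. Hence $Q(u_j)\ge\sigma+D(u_j)$, and so
$$Y(u_j)\ge(u_j-1)(\sigma+D(1)).$$
Conditioning on $\mathcal F_1$ and applying optional stopping gives
$$
\mathbb E(u_j-1)_+\le\mathbb E\,\frac{Y(1)\,\mathbf 1\{Y(1)>\sigma\}}{\sigma+D(1)} .
$$

Let $V=\mathbb ED(1)=\sum c_{it}a_{it}(1-a_{it})\le C$, and put $y=\sigma^2/(M(V+\sigma))\ge x$. Cauchy–Schwarz within each trajectory gives $\mathbb EY(1)^2\le MV$. The Bernstein and Chernoff inequalities give
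$$\mathbb P(Y(1)>\sigma)\le e^{-y/2},\qquad \mathbb P(D(1)<V/2)\le e^{-V/(8M)}.$$
Split according to whether $D(1)\ge V/2$, and apply Cauchy–Schwarz to each part. In the second part, bound the probability of the intersection by the geometric mean of these two bounds. We obtain
$$
\mathbb E(u_j-1)_+\le\frac M\sigma\Big(2\sqrt y\,e^{-y/4}+\sqrt{V/M}\;e^{-V/(32M)}e^{-y/8}\Big)\le\frac{5M}\sigma e^{-x/8}. \tag{13}
$$

Finally,
$$\max_ju_j\le1-(1-\rho)\mathbf 1\{\max_ju_j\le\rho\}+\sum_j(u_j-1)_+ .$$
By (12) and (13),
$$
\mathbb E\max_ju_j\le1-\frac M\sigma\Big[x\big(1-de^{-3x/8}\big)-5de^{-x/8}\Big]\le1-\frac M\sigma\Big[\frac{7x}8-\frac52\Big]\le1. \qquad ∎
$$

### E.2 Lower bound

Rescale costs so that $M=2$, and put $h=\lfloor d/2\rfloor$. All prompts are identical. Each trajectory has two turns, both with reach probability $k/N$, and a type $\xi\in\{0,1\}^h$ revealed by the first turn. The first turn costs one unit of every resource. The second costs $\xi_j$ units of resource $2j-1$ and $1-\xi_j$ units of resource $2j$.

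Let every type occur equally often, and assign the types to prompts uniformly at random. On each such benchmark, the expected use of every resource is at most $C=3k/2$. Suppose that a procedure preserves the policy with $B=C+s$, where we may take $s\ge0$.

List the trajectories in the order in which their first turns are acquired, followed by the others in index order. The types in this list form a uniformly random arrangement. Let $Z$ be the maximum over $j$ of $|\sum\xi_j-k/2|$, where the sum runs over the first $k$ entries.

Let $m$ be the number of first turns acquired, $n$ the number of completed trajectories, and $q$ the number of the first $k$ entries that are not completed. The budget of the resource attaining $Z$ gives
$$m+k/2+Z-q\le 3k/2+s .$$
If $m\ge k$, then $n\le m-q\le k+s-Z$. If $m<k$, then $n=k-q\le m$, so $2n\le m+k-q\le2k+s-Z$. In both cases,
$$n\le k+s-Z/2.$$
By (4), $\mathbb En\ge k$, and hence $s\ge\mathbb EZ/2$.

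As $N\to\infty$, the first $k$ types converge in law to independent uniform vectors. Then $\mathbb EZ$ converges to the expected maximum of $h$ independent copies of $|\mathrm{Bin}(k,1/2)-k/2|$. By the standard lower bound for maxima of binomial variables, this is at least an absolute constant times $\sqrt{k\log(2h)}$ whenever $\log(2h)\le k$. Since $\log(2h)\ge\frac12\log d$, taking $N$ large proves the claim. ∎
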